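\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\Pp}{\mathbb P}
\newcommand{\Ee}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Op}{O_{\mathbb P}}
\newcommand{\op}{o_{\mathbb P}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\mathfrak d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}

\title{Factor-Adjusted Location Tests up to and beyond Dimension $n^2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
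\maketitle

\begin{abstract}
Wang, Huang and Feng (2026) test the mean of a $p$-dimensional time series of length $n$ after projecting out estimated dynamic factors of strength $p^{1-\delta}$. They obtain independent Gumbel and normal null limits for a max and a sum statistic when $p=O(n^\kappa)$ with $\kappa<(1/2+2\delta)^{-1}$. We prove the same limits for the same statistics whenever $p=o(n^2)$ and $p^\delta\log^2p=o(n)$, and we show that the first condition cannot be relaxed. We then replace the projection by a regression on scores built from a short pilot sample. The new statistics have the same joint null limit whenever $\log p=o(n^{1/3})$. This holds for non-Gaussian errors and any mixture of factor strengths, without estimating the number of factors and without loss of local power.
\end{abstract}

\noindent\textbf{Highlights}
\begin{itemize}
\item The projection tests are valid for $\kappa<\min(2,1/\delta)$, in place of $\kappa<(1/2+2\delta)^{-1}$.
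\item For Gaussian factors with $\delta<1/2$, the normal limit of the projection sum statistic fails at $p\asymp n^2$.
\item Pilot-regression max, sum and Cauchy tests are valid at every factor strength when $\log p=o(n^{1/3})$.
\end{itemize}

\section{Introduction}

Panels in finance and macroeconomics often contain more series than dates. A test that their mean vector vanishes must then avoid the inverse sample covariance matrix, and its calibration must withstand estimation errors that accumulate over all $p$ coordinates.

With independent data, dense signals are detected by sums of squares (Bai and Saranadasa, 1996; Srivastava and Du, 2008; Chen and Qin, 2010) and sparse signals by maxima (Cai, Liu and Xia, 2014). The two kinds of statistic are often asymptotically independent (Feng et al., 2024), and their $p$-values can be merged by the Cauchy rule of Liu and Xie (2020). Studentizing each coordinate adds a bias of order $p/n$ to a sum whose standard deviation is of order $\sqrt p$. Feng et al.\ (2015) and Feng and Sun (2015) address this bias, the latter in arbitrary dimension.

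Serial dependence can be handled by Gaussian approximation or self-normalization (Zhang and Wu, 2017; Wang and Shao, 2020). If it comes from a few common factors, one can remove them instead. Aoshima and Yata (2018) and Wang and Xu (2018) study sum tests that remove estimated principal components from independent samples. For time series, Lam and Yao (2012) estimate the loading space from lagged autocovariances.

The closest work is Wang, Huang and Feng (2026), henceforth WHF. Their main result, Theorem 4.1 there, gives the joint null limit of max and sum statistics computed after a Lam--Yao projection. It assumes that all factors have variance of order $p^{1-\delta}$, that their number is estimated consistently, and that
\begin{equation}\label{eq:old}
p=O(n^\kappa),\qquad \kappa<(1/2+2\delta)^{-1}.
\end{equation}
Liu, Yan and Wang (2026) regress on the estimated factors and treat a larger null hypothesis from asset pricing, which we do not consider. For $p\asymp n^\kappa$ they require $\delta<1/4$ and $1/(1-\delta)<\kappa<2/(1+2\delta)$. In both papers the admissible dimension stays below $n^2$ and shrinks as soon as $\delta>0$.

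This paper makes three contributions. First, for the statistics of WHF we replace \eqref{eq:old} by $p=o(n^2)$ and $p^\delta\log^2p=o(n)$. The main tool is Lemma~\ref{lem:basu}. It shows that, even for non-Gaussian errors, the normalized sample mean has a bounded component along any direction that depends smoothly on the centred data. Second, we prove that $p=o(n^2)$ is necessary for their sum statistic. Third, we construct statistics with the same null limit and at least the same local power that need only $\log p=o(n^{1/3})$. Table~\ref{tab} compares the ranges.

The construction uses an idea of Pesaran (2006) and Fan and Liao (2022), namely regression on weighted cross-sectional averages. Fan and Liao also suggest taking the weights from early observations. Their theory imposes a rank and strength condition linking weights and loadings. We use a growing number of weights and need no such condition.

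\begin{table}[h]
\centering
\caption{Upper limits on $\kappa$ for the joint null limit when $p\asymp n^\kappa$.}\label{tab}
\begin{tabular}{lcccc}
\toprule
&$\delta=0$&$\delta=1/4$&$\delta=1/2$&$\delta=1$\\
\midrule
WHF&$2$&$1$&$2/3$&$2/5$\\
Theorem~\ref{thm:proj} (same statistics)&$2$&$2$&$2$&$1$\\
Theorem~\ref{thm:pilot} (new statistics)&none&none&none&none\\
\bottomrule
\end{tabular}
\end{table}

Sections~\ref{sec:model} and~\ref{sec:method} describe the model and the statistics, Section~\ref{sec:theory} states the results, and Section~\ref{sec:conc} records what remains open. The proofs are in the Appendix and do not use any result of WHF.

\section{Model}\label{sec:model}

We test $H_0:\mu=0$ in the model
\[
Y_t=\mu+\Lambda h_t+\varepsilon_t,\qquad \varepsilon_t=\Sigma^{1/2}\xi_t,\qquad t=1,\dots,n.
\]
Here $\Lambda$ is a deterministic $p\times r$ matrix, $r$ is fixed, and $h_t$ is a latent process with identity covariance matrix, so the factor strengths are carried by $\Lambda$. Both $n$ and $p$ tend to infinity. The parameters may change with $n$, but the positive constants $c,C$ do not.

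Let $P$ be the orthogonal projection onto the column space of $\Lambda$, and let $Q=I_p-P$. Put
\[
D=\diag(Q\Sigma Q),\quad R=D^{-1/2}Q\Sigma QD^{-1/2},\quad
D_\varepsilon=\diag(\Sigma),\quad R_\varepsilon=D_\varepsilon^{-1/2}\Sigma D_\varepsilon^{-1/2}.
\]
The matrix $R$ is used only under condition \eqref{eq:deloc} below, which makes $D$ invertible. The $p\times n$ matrices $Y,E,\Xi$ have columns $Y_t,\varepsilon_t,\xi_t$. We write $u=n^{-1/2}\mathbf 1_n$, $H=I_n-uu^\top$ and $b_p=2\log p-\log\log p$. The vectors $e_i$ are coordinate vectors, $\|\cdot\|$ is the Euclidean or operator norm, $\Phi$ is the standard normal distribution function, and $F_G(x)=\exp(-\pi^{-1/2}e^{-x/2})$.

\section{Methodology}\label{sec:method}

\paragraph{Projection statistics.}
These are the statistics of WHF. Fix $\ell_0\ge1$ and define
\[
J_\ell=\frac1{n-\ell}H\Big(\sum_{t=1}^{n-\ell}e_{t+\ell}e_t^\top\Big)H,\qquad
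\wh\Gamma_\ell=YJ_\ell Y^\top,\qquad
\wh\cM=\sum_{\ell=1}^{\ell_0}\wh\Gamma_\ell\wh\Gamma_\ell^\top .
\]
Thus $\wh\Gamma_\ell$ is the centred sample autocovariance at lag $\ell$. Given an estimate $\wh r$, let $\wh A$ contain the leading $\wh r$ orthonormal eigenvectors of $\wh\cM$. With $\wh P=\wh A\wh A^\top$ and $\wh Q=I_p-\wh P$, set
\[
\wh U=\wh QYH,\quad \wh D=\diag(\wh U\wh U^\top/n),\quad
\wh R=n^{-1}\wh D^{-1/2}\wh U\wh U^\top\wh D^{-1/2},\quad
\wh X=\wh D^{-1/2}\wh QYu,
\]
\[
T_M=\|\wh X\|_\infty^2-b_p,\qquad
T_S=\frac{\|\wh X\|^2-(n-1)p/(n-3)}{\wh s},\qquad
\wh s^{\,2}=2\Big\{\tr(\wh R^2)-\frac{p^2}{n-1}\Big\}.
\]

\paragraph{Pilot statistics.}
Divide the dates into three consecutive blocks of lengths $k+1$, $n_2$ and $n_3$. The first two blocks are a vanishing fraction of the sample. Let $\cW$ be the span of $Y_2-Y_1,\dots,Y_{k+1}-Y_1$, and let the columns of $\Psi$ be an orthonormal basis of $\cW$.

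In each of blocks $j=2,3$, regress every coordinate of $Y_t$ on an intercept and the scores $\Psi^\top Y_t$. Precisely, let $Y^{(j)}$ be the data matrix of the block, $\Pi_j$ the projection onto the columns of $Y^{(j)\top}\Psi$, and $u_j=n_j^{-1/2}\mathbf 1_{n_j}$. Put
\[
w_j=\frac{(I-\Pi_j)u_j}{\|(I-\Pi_j)u_j\|},\quad
M_j=I-\Pi_j-w_jw_j^\top,\quad
d_j=n_j-k-1,\quad
\wh\Sigma^{(j)}=\frac{Y^{(j)}M_jY^{(j)\top}}{d_j}.
\]
Write $\wh a=Y^{(3)}w_3$ and $\wh\Sigma=\wh\Sigma^{(3)}$. Then $\wh a_i/\wh\Sigma_{ii}^{1/2}$ is the usual $t$-statistic of the $i$th intercept. We keep the coordinates in $\cI=\{i:\|\Psi^\top e_i\|^2\le1/2\}$, which omits fewer than $2k$ of them. Let $\Omega$ be diagonal, with $\Omega_{ii}=1/\wh\Sigma^{(2)}_{ii}$ for $i\in\cI$ and $\Omega_{ii}=0$ otherwise. Define
\[
\wt T_M=\max_{i\in\cI}\frac{\wh a_i^2}{\wh\Sigma_{ii}}-b_p,\qquad
\wt T_S=\frac{\wh a^\top\Omega\wh a-\tr(\Omega\wh\Sigma)}
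{\big[2\tr\{(\Omega\wh\Sigma)^2\}-2\tr^2(\Omega\wh\Sigma)/d_3\big]^{1/2}}.
\]
The normalization of $\wt T_S$ is of Bai--Saranadasa type. Taking $\Omega$ from a separate block serves the same purpose as leave-out variance estimates: it avoids the studentization bias.

\paragraph{Combination.}
The Cauchy statistic is
\[
T_C=\tfrac12\tan[\pi\{F_G(T_M)-\tfrac12\}]+\tfrac12\tan[\pi\{\Phi(T_S)-\tfrac12\}],
\]
and $\wt T_C$ is formed in the same way from $(\wt T_M,\wt T_S)$. All tests reject for large values. A statistic whose formula is undefined is set to zero.

\section{Theoretical results}\label{sec:theory}

\begin{assumption}[Factors]\label{as:f}
We have $\|\Lambda\|^2\le Cp$. The process $h_t$ is independent of the errors, centred and weakly stationary, with $\Gamma_h(\ell)=\Ee h_{t+\ell}h_t^\top$ and $\Gamma_h(0)=I_r$. For every set $I$ of consecutive dates and $0\le\ell\le\ell_0$,
\[
\Ee\Big\|\sum_{t\in I}h_t\Big\|^2+\Ee\Big\|\sum_{t\in I}\{h_{t+\ell}h_t^\top-\Gamma_h(\ell)\}\Big\|^2\le C|I|.
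\]
\end{assumption}

\begin{assumption}[Errors]\label{as:e}
The $\xi_t$ are i.i.d. Their coordinates are independent, with mean zero, variance one and $\psi_2$-norm at most $C$. Moreover $cI_p\preceq\Sigma\preceq CI_p$.
\end{assumption}

\begin{assumption}[Lag identification; projection statistics only]\label{as:ly}
The matrix $\Lambda$ has rank $r\ge1$, and $\Pp(\wh r=r)\to1$. Write $P=AA^\top$ with $A^\top A=I_r$, and let $\Gamma_f(\ell)$ be the autocovariances of $f_t=A^\top\Lambda h_t$. For some $\delta\in[0,1]$ and $\theta=p^{1-\delta}$,
\[
\|\Lambda\|^2\le C\theta,\qquad \sum_{\ell=1}^{\ell_0}\Gamma_f(\ell)\Gamma_f(\ell)^\top\succeq c\theta^2I_r,
\]
and
\begin{equation}\label{eq:deloc}
\max_i\|Pe_i\|^2\le C/p.
\end{equation}
\end{assumption}

\noindent\textit{Comment.}
Assumptions 4.1--4.4 of WHF imply these three assumptions. In either formulation, the lower bound on the lagged autocovariances and the Cauchy--Schwarz inequality give $\Gamma_f(0)\succeq c\theta I_r$. One may therefore take $h_t=\Gamma_f(0)^{-1/2}f_t$. The moment bound in Assumption~\ref{as:f} then follows from their sub-Gaussian and geometric mixing conditions by Davydov's covariance inequality. Their separate extreme-value condition on $R$ is not needed.

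\begin{assumption}[Block lengths; pilot statistics only]\label{as:k}
We have $k\to\infty$, $k^2=o(p)$, $k^2\log^2p=o(n)$, $k\log p=o(n_2)$ and $n_2=o(n)$.
\end{assumption}

\noindent\textit{Comment.}
This does not restrict the model. Whenever $\log^3p=o(n)$, it holds for $k=\lceil\min(n,p)^{1/6}\rceil$ and $n_2=\lceil\sqrt n\,\rceil$.

\begin{theorem}[Range of the projection statistics]\label{thm:proj}
Let Assumptions~\ref{as:f}--\ref{as:ly} and $H_0$ hold, and suppose that
\begin{equation}\label{eq:growth}
p^\delta\log^2p+\log^3p=o(n).
\end{equation}
\begin{enumerate}
\item[(i)] $\Pp(T_M\le x)\to F_G(x)$ for every $x$.
\item[(ii)] If $p=o(n^2)$, then $\Pp(T_M\le x,\,T_S\le y)\to F_G(x)\Phi(y)$ for all $x,y$, and $T_C$ converges in law to a standard Cauchy variable.
\item[(iii)] Suppose that $h_t$ is a Gaussian process whose spectral density matrix is at least $cI_r$. Then $T_S\Rightarrow N(0,1)$ if and only if $p=o(n^2)$.
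\end{enumerate}
\end{theorem}

\begin{theorem}[Null limits at every factor strength]\label{thm:pilot}
Let Assumptions~\ref{as:f}, \ref{as:e} and~\ref{as:k} and $H_0$ hold, and let $\log^3p=o(n)$. Then
\[
\Pp(\wt T_M\le x,\ \wt T_S\le y)\to F_G(x)\Phi(y)\qquad\text{for all }x,y,
\]
and $\wt T_C$ converges in law to a standard Cauchy variable.
\end{theorem}

\noindent\textit{Comment.}
The only condition on the loadings is $\|\Lambda\|^2\le Cp$. They may have unequal strengths, be concentrated on a few coordinates, or vanish, and the factors may be white noise. The dimension condition is the natural limit of the Gumbel calibration. Take $\Lambda=0$, $\Sigma=I_p$, i.i.d.\ entries with third moment $\kappa_3\ne0$, and $\log p\sim cn^{1/3}$. Cram\'er's theorem multiplies the Gaussian two-sided tail at $(b_p+x)^{1/2}$ by $\cosh\{\kappa_3(2c)^{3/2}/6\}+o(1)$. Hence even the known-variance statistic $\|Yu\|_\infty^2-b_p$ does not have the limit $F_G$.

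\begin{theorem}[Local power]\label{thm:power}
Let Assumptions~\ref{as:f}, \ref{as:e} and~\ref{as:k} and condition \eqref{eq:deloc} hold, and let $\log^3p=o(n)$. Suppose that $P\mu=0$ and $n\|\mu\|^2=O(\sqrt p)$.
\begin{enumerate}
\item[(i)] If $n\mu^\top D^{-1}\mu/\{2\tr(R^2)\}^{1/2}\to\Delta$, then $\liminf\Pp(\wt T_S>z)\ge\Phi(\Delta-z)$ for every $z$.
\item[(ii)] If $n\max_i\mu_i^2/D_{ii}\ge(2+\epsilon)\log p$ for a fixed $\epsilon>0$, then $\wt T_M$ and $\wt T_C$ tend to $+\infty$ in probability.
\end{enumerate}
\end{theorem}

\noindent\textit{Comment.}
The bound in (i) equals the local power in Theorem 4.2 of WHF, because the variance inflation in that theorem is $O(p^{-1/2})$ when $\Delta$ is finite.

\section{Conclusion}\label{sec:conc}

For $\delta<1/2$ the projection tests are valid throughout $p=o(n^2)$, and this range is sharp. Pilot regression removes this ceiling and all lower bounds on factor strength. We have not determined the behaviour of the projection statistics when \eqref{eq:growth} fails, and we do not claim that $p^\delta\log^2p=o(n)$ is necessary. All results are asymptotic. Bootstrap calibration and the finite-sample choice of $k$ and $n_2$ are not studied here.

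\appendix
\section{Appendix: Intermediate results and proofs}

We write $V\lesssim a$ for $V=\Op(a)$. ``With high probability'' means with probability tending to one. Assumption~\ref{as:e} is in force throughout.

\subsection{Consequences of the error condition}

The bounds in this subsection are uniform over the deterministic vectors and matrices that they allow, so they may also be applied conditionally.

Let $\xi$ have independent standardized coordinates with bounded $\psi_2$-norms; examples are $\xi_t$, $\Xi u$ and $\operatorname{vec}\Xi$. Then $v^\top\xi$ has $\psi_2$-norm at most $C\|v\|$. The Hanson--Wright inequality (Rudelson and Vershynin, 2013) states that
\begin{equation}\label{eq:hw}
\Pp\{|\xi^\top K\xi-\tr K|>C(\|K\|_F\sqrt z+\|K\|z)\}\le2e^{-z}.
\end{equation}
In particular, the $L^q$ norm of $\xi^\top K\xi-\tr K$ is at most $C_q\|K\|_F$.

\begin{lemma}[Standard bounds]\label{lem:std}
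Let $T$ be $n\times n$, let $K,B$ be $p\times p$ with $\|B\|\le C$, and let $V$ be $p\times d$ with orthonormal columns.
\begin{enumerate}
\item[(a)] For unit vectors $a,b$, with probability at least $1-2e^{-z}$,
\[
|a^\top\Xi T\Xi^\top b-a^\top b\tr T|\le C\|T\|(\sqrt{nz}+z).
\]
\item[(b)] We have $\Ee\|\Xi\|^q\le C_q(n+p)^{q/2}$, and
\[
\|V^\top\Xi T\Xi^\top V-\tr(T)I_d\|\lesssim\|T\|(\sqrt{nd}+d),\qquad
\|\Xi^\top K\Xi-\tr(K)I_n\|\lesssim\|K\|(\sqrt{np}+n).
\]
\item[(c)] $\sup_{\|v\|\le1}\|B\Xi v\|_3\lesssim p^{1/3}+\sqrt n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is \eqref{eq:hw} for $\operatorname{vec}\Xi$. The matrix of the form has operator norm $\|T\|$ and Frobenius norm at most $\sqrt n\|T\|$. Part (b) follows from (a), applied to $\Xi$ or $\Xi^\top$, by a union bound over $1/4$-nets of the unit sphere.

For (c) we use the sub-Gaussian Chevet inequality (Vershynin, 2018, Theorem 8.7.1). If sets $S_1,S_2$ have Gaussian widths $w_1,w_2$ and radii $r_1,r_2$, then $\Ee\sup_{v\in S_1,y\in S_2}y^\top\Xi v\le C(w_1r_2+w_2r_1)$. Let $S_1$ be the unit ball and $S_2=\{B^\top y:\|y\|_{3/2}\le1\}$. Then $w_1\le\sqrt n$, $r_2\le C$, and $w_2=\Ee\|Bg\|_3\le Cp^{1/3}$ for a standard normal vector $g$.
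\end{proof}

For an orthogonal projection $M$ of rank $d$ and a symmetric matrix $G$, define
\[
\dd_M(G)=\min_{a\in\R}\|MGM-aM\|_F=\{\|MGM\|_F^2-\tr^2(GM)/d\}^{1/2}.
\]
This is a seminorm in $G$. It is at most $\|G\|_F$ and vanishes at the identity.

\begin{lemma}[Gram matrices]\label{lem:gram}
Let $K$ be symmetric with $\|K\|\le C$ and $\|K\|_F^2\ge cp$, and put $\cE=\Xi^\top K\Xi-\tr(K)I_n$. Let $M$ be an orthogonal projection, possibly depending on $\Xi$, of rank $n-j$ with $j^2=o(\min(n,p))$. Then
\[
\tr(\cE M)=\op(n\sqrt p),\qquad \dd_M(\cE)=n\|K\|_F\{1+\op(1)\}.
\]
\end{lemma}

\begin{proof}
For $s\ne t$ we have $\Ee\cE_{st}^2=\|K\|_F^2$ and $\Ee\cE_{st}^4\le Cp^2$. Entries with disjoint index pairs are independent, so $\sum_{s\ne t}\cE_{st}^2$ has variance $O(n^3p^2)$. The diagonal entries are independent and centred, with variance $O(p)$. Hence $\|\cE\|_F=n\|K\|_F\{1+\op(1)\}$ and $\tr\cE\lesssim\sqrt{np}$. Finally, by Lemma~\ref{lem:std}(b),
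\[
\|\cE-M\cE M\|_F+|\tr\cE-\tr(\cE M)|\le3j\|\cE\|\lesssim j(\sqrt{np}+n)=o(n\sqrt p).\qedhere
\]
\end{proof}

\begin{lemma}[Studentization]\label{lem:stud}
Let $B$ be $p\times p$ with unit rows and $\|B\|\le C$. Put $X=B\Xi u$ and $s_i=\|e_i^\top B\Xi H\|^2/n$. If $\log p=o(n)$, then
\[
\max_i|s_i-1|\lesssim\sqrt{\frac{\log p}n},\qquad
\sum_i(1+X_i^2)(s_i-1)^2\lesssim\frac pn,\qquad
\sum_iX_i^2(s_i^{-1}-1)\lesssim1+\frac pn.
\]
\end{lemma}

\begin{proof}
The first bound follows from Lemma~\ref{lem:std}(a) and a union bound. The second follows by taking expectations, since $s_i-1$ has $L^4$ norm $O(n^{-1/2})$.

Write $z_t=B\xi_t$ and $v_i=n^{-1}\sum_t(z_{ti}^2-1)$, so that $s_i-1=v_i-X_i^2/n$. By the first two bounds, the third sum equals $-\mathcal S+\Op(p/n)$, where $\mathcal S=\sum_iX_i^2v_i$. Its mean is $\Ee\mathcal S=n^{-1}\sum_i(\Ee z_{1i}^4-1)=O(p/n)$.

Let $X_i^\circ,v_i^\circ,\mathcal S^\circ$ be obtained by deleting the terms of date $t$. Then
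\[
\mathcal S-\mathcal S^\circ=\frac2{\sqrt n}\sum_iX_i^\circ v_i^\circ z_{ti}+\frac1n\sum_i(X_i^\circ)^2(z_{ti}^2-1)+\sum_i r_i,
\]
where each $r_i$ has $L^2$ norm $O(n^{-3/2})$. Given the other dates, the first term is a linear form in $\xi_t$ and the second is a centred quadratic form. Each has second moment $O(p/n^2)$. The Efron--Stein inequality gives $\operatorname{Var}\mathcal S\le C(p/n+p^2/n^2)$.
\end{proof}

For Gaussian errors, $\Xi u$ is independent of $\Xi H$. The next lemma is a substitute for this fact. Its proof combines the cumulant expansion of Khorunzhy, Khoruzhenko and Pastur (1996) with the classical use of random signs to extract the diagonal of a multilinear form.

\begin{lemma}[The sample mean along a smooth direction]\label{lem:basu}
Put $m=n+p$. Let $\psi:\R^{p\times n}\to\R^p$ be $C^4$, with $\psi(Z+vu^\top)=\psi(Z)$ for all $Z,v$. Suppose that, for a constant $K$ and $0\le j\le4$,
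\[
\|\mathrm D^j\psi(Z)[Z_1,\dots,Z_j]\|\le Km^{-j/2}(1+\|Z\|/\sqrt m)^K\prod_{l\le j}\|Z_l\|.
\]
Then $\Ee\{\psi(\Xi)^\top\Xi u\}^2\le C_K$.
\end{lemma}

\begin{proof}
\emph{Step 1: diagonals of multilinear forms.} Let $\mathcal A$ be a real $j$-linear form on $\R^{p\times n}$ with $|\mathcal A[Z_1,\dots,Z_j]|\le a\prod_l\|Z_l\|$. Let $\mathcal A_{it}$ be its value when every argument is $e_ie_t^\top$. If $j=1$, then $\sum_{i,t}\mathcal A_{it}^2\le a^2$, because $\|Z\|\le\|Z\|_F$. If $j\ge2$, then
\begin{equation}\label{eq:diag}
\sum_{i,t}|\mathcal A_{it}|\le ma,\qquad\sum_{i,t}\mathcal A_{it}^2\le ma^2.
\end{equation}
To see this, split the positions $(i,t)$ into $m$ classes according to $i-t$ modulo $m$. No two positions in a class share a row or a column. Fix a class and take independent random signs $\sigma^l_{it}$. With sums over the class, put
\[
Z_l=\sum\sigma^l_{it}e_ie_t^\top\quad(l<j),\qquad
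Z_j=\sum\operatorname{sign}(\mathcal A_{it})\Big(\prod_{l<j}\sigma^l_{it}\Big)e_ie_t^\top.
\]
These matrices have norm at most one, and $\Ee\mathcal A[Z_1,\dots,Z_j]$ is the sum of $|\mathcal A_{it}|$ over the class. That sum is therefore at most $a$, which gives \eqref{eq:diag}.

\emph{Step 2: expansion.} Put $\chi(Z)=\psi(Z)^\top Zu$. Below, $\Theta$ denotes any quantity of the form $C_K(1+\|\Xi\|/\sqrt m)^{C_K}$; all its moments are bounded. For $j\le4$, the $j$th derivatives of $\chi$ and of $\chi\psi$ have norm at most $m^{(1-j)/2}\Theta$ on the ball $\|Z\|\le3\|\Xi\|$.

For a standardized variable $\xi$ with cumulants $\kappa_3,\kappa_4$, the identity
\[
\Ee\xi g(\xi)=\Ee g'(\xi)+\tfrac12\kappa_3\Ee g''(\xi)+\tfrac16\kappa_4\Ee g'''(\xi)
\]
is exact for cubic $g$. By Taylor's formula at zero, its error for general $g$ is at most $C\Ee\{(1+|\xi|^5)\sup_{|y|\le|\xi|}|g^{(4)}(y)|\}$. Apply it to each term of
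\[
\Ee\chi^2=\sum_{i,t}u_t\,\Ee(\Xi_{it}\,\chi\psi_i),
\]
and write $\partial$ for $\partial/\partial Z_{it}$. The errors add up to at most $C_K\,np\cdot n^{-1/2}m^{-3/2}\le C_K$.

By shift invariance, $\mathrm D\psi[e_iu^\top]=0$ and $\mathrm D\chi[e_iu^\top]=\psi_i$. The first-order terms therefore sum to $\sum_{i,t}u_t\partial(\chi\psi_i)=\|\psi\|^2\le\Theta$.

The third-order terms $u_t\partial^3(\chi\psi_i)$ are the diagonal values of the form $(Z_0u)^\top\mathrm D^3(\chi\psi)[Z_1,Z_2,Z_3]$, whose norm is at most $\Theta/m$. By \eqref{eq:diag}, their absolute values sum to at most $\Theta$.

The second-order terms are
\[
u_t\partial^2(\chi\psi_i)=\chi\,(u_t\partial^2\psi_i)+2(\partial\chi)(u_t\partial\psi_i)+(\partial^2\chi)(u_t\psi_i).
\]
Apply Step 1 to $\mathrm D\chi$, to $\mathrm D^2\chi$, and to the forms $(Z_0u)^\top\mathrm D^j\psi[\cdots]$ with $j=0,1,2$. It bounds each of
\[
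\sum|u_t\partial^2\psi_i|,\quad\sum(\partial\chi)^2,\quad\sum(u_t\partial\psi_i)^2,\quad\sum(\partial^2\chi)^2,\quad\sum(u_t\psi_i)^2
\]
by $\Theta$. By Cauchy--Schwarz, the absolute values of the second-order terms sum to at most $(1+|\chi|)\Theta$.

Altogether $\Ee\chi^2\le C_K\{1+(\Ee\chi^2)^{1/2}\}$. Since $\Ee\chi^2$ is finite, the lemma follows.
\end{proof}

\subsection{Loading-space perturbation}

For the projection statistics we work under the hypotheses of Theorem~\ref{thm:proj}. We replace $\wh r$ by $r$, which changes the statistics only on an event of vanishing probability. Let $F$ have rows $f_t^\top$, so that $Y=AF^\top+E$, and put
\[
x=Eu,\qquad \rho=\sqrt{\frac p{n\theta}},\qquad \eta=\rho+\sqrt{\frac{\log p}n},\qquad \omega=\sqrt{\frac{n+p}{n\theta}}.
\]
Since $1\le\theta\le p$, condition \eqref{eq:growth} gives $\eta\log p\to0$ and $\omega\le C$. Also $\|F\|+\|Y\|\lesssim\sqrt{n\theta}$ and $\|F^\top u\|\lesssim\sqrt\theta$.

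\begin{lemma}[The Lam--Yao projection]\label{lem:ly}
With high probability $\wh A=YW$, where $W=HW$ and $\|W\|\lesssim(n\theta)^{-1/2}$. Moreover
\begin{equation}\label{eq:pert}
\|\wh P-P\|\lesssim\rho,\qquad\max_i\|e_i^\top(\wh P-P)\|\lesssim\eta\theta^{-1/2}.
\end{equation}
For every deterministic $B$ with $\|B\|\le C$,
\begin{equation}\label{eq:iso}
\|x^\top B\wh QA\|\lesssim\omega,\qquad\|x^\top B\wh A\|\lesssim1.
\end{equation}
\end{lemma}

\begin{proof}
We have $\|J_\ell\|\le2/n$, $|\tr J_\ell|=1/n$ and $F^\top J_\ell F=\Gamma_f(\ell)+\op(\theta)$. Second moments given $F$ show that $\|EJ_\ell F\|+\|EJ_\ell^\top F\|\lesssim\sqrt{p\theta/n}=\rho\theta$. Lemma~\ref{lem:std}(b) gives $\|EJ_\ell E^\top\|\lesssim\sqrt{p/n}+p/n\le C\rho\theta$. Thus
\[
\|\wh\Gamma_\ell-AF^\top J_\ell FA^\top\|\lesssim\rho\theta,\qquad
\|\wh\Gamma_\ell\|\lesssim\theta,\qquad\|Q\wh\Gamma_\ell^\top\|\lesssim\rho\theta.
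\]
Let $\cM(Z)$ be the Lam--Yao matrix computed from the data $AF^\top+\Sigma^{1/2}Z$, so that $\wh\cM=\cM(\Xi)$. With high probability, $\cM(0)$ has the same range as $A$ and its nonzero eigenvalues are of order $\theta^2$. Also $\|\wh\cM-\cM(0)\|\lesssim\rho\theta^2$. The inequalities of Weyl and Davis--Kahan give $\|\wh P-P\|\lesssim\rho$ and $\|\wh V^{-1}\|\lesssim\theta^{-2}$, where $\wh V$ is the diagonal matrix of the leading $r$ eigenvalues of $\wh\cM$. The eigenvector equation reads $\wh A=YW$ with
\[
W=\sum_\ell J_\ell Y^\top(AA^\top+Q)\wh\Gamma_\ell^\top\wh A\wh V^{-1},
\]
which proves the claims about $W$.

Next, $e_i^\top Q\wh A=e_i^\top QEW$ and $Y^\top A=F+E^\top A$. Sub-Gaussian tails given $F$, Lemma~\ref{lem:std}(a) and a union bound yield
\[
\max_i\|e_i^\top QEJ_\ell Y^\top A\|\lesssim\sqrt{\theta\log p/n},\qquad\max_i\|e_i^\top QE\|\lesssim\sqrt n.
\]
Treating the two parts of $W$ separately,
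\[
\max_i\|e_i^\top Q\wh A\|\lesssim\sqrt{\frac{\theta\log p}n}\,\frac1\theta+\sqrt n\,\frac{\sqrt{n\theta}}n\,\frac\rho\theta=\eta\theta^{-1/2}.
\]
Since $\wh P-P=P(\wh P-P)+Q\wh A\wh A^\top$, condition \eqref{eq:deloc} completes the proof of \eqref{eq:pert}.

For \eqref{eq:iso}, fix $K\ge1$. Condition on a path $F$ such that $\|F\|^2\le Kn\theta$ and the leading $r$ eigenvalues of $\cM(0)/\theta^2$ lie in $[1/K,K]$. For large $K$ and $n$, this event has probability arbitrarily close to one. Choose a smooth compactly supported $\varphi$ that equals one on $[1/(2K),2K]$ and vanishes on $(-\infty,1/(4K)]$. Put $\mathcal P(Z)=\varphi\{\cM(Z)/\theta^2\}$. On this event $\mathcal P(0)=P$, and $\mathcal P(\Xi)=\wh P$ outside an event of vanishing probability.

For symmetric $G$, write $\varphi(G)=\int\wh\varphi(s)e^{\mathrm isG}ds$. By Duhamel's formula, the $j$th derivative of $G\mapsto e^{\mathrm isG}$ has norm at most $|s|^j$. Hence each derivative of $G\mapsto\varphi(G)$ is bounded in operator norm, independently of the dimension. The matrix $\cM(Z)/\theta^2$ is a quartic expression in $(AF^\top+\Sigma^{1/2}Z)/\sqrt{n\theta}$ whose coefficients $nJ_\ell$ have bounded norm. With $m=n+p$ we have $(n\theta)^{-1/2}=\omega m^{-1/2}$, so the chain rule gives
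\[
\|\mathrm D^j\mathcal P(Z)\|\le C_K\,\omega^jm^{-j/2}(1+\|Z\|/\sqrt m)^{12},\qquad1\le j\le4.
\]
For a column $a$ of $A$, define
\[
\psi(Z)=\omega^{-1}\Sigma^{1/2}B\{\mathcal P(Z)-\mathcal P(0)\}a.
\]
This map depends on $Z$ only through $ZH$. It satisfies the bounds of Lemma~\ref{lem:basu}; the case $j=0$ follows by integrating $\mathrm D\mathcal P$ from $0$ to $Z$. Hence $x^\top B(\wh P-P)a\lesssim\omega$. This is the first bound in \eqref{eq:iso}, because $(\wh P-P)A=-\wh QA$. The second follows from $x^\top B\wh A(\wh A^\top A)=x^\top BA-x^\top B\wh QA$ and $\|(\wh A^\top A)^{-1}\|\lesssim1$.
\end{proof}

For the pilot statistics we work under Assumptions~\ref{as:f}, \ref{as:e} and~\ref{as:k}, with $\log^3p=o(n)$, $P\mu=0$ and $n\|\mu\|^2=O(\sqrt p)$. The pilot need not estimate the loading space consistently. What matters is the size of the factor component that remains after regression on the scores.

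Let $\cL=(\Lambda,\Sigma^{1/2})$ and $\zeta_t=(h_t^\top,(\xi_t+\Sigma^{-1/2}\mu)^\top)^\top$, so that $Y_t=\cL\zeta_t$. The space $\cL^\top\cW$ has codimension $r$ in $\R^r\oplus\Sigma^{1/2}\cW$. Let $O$ be an orthonormal basis of the first space, and complete it to an orthonormal basis $(O,O_1)$ of the second. Let $P_1$ project onto $\Sigma^{1/2}\cW$. Then $I=OO^\top+O_1O_1^\top+\diag(0,I_p-P_1)$, which gives the exact decomposition
\begin{equation}\label{eq:dec}
Y_t=\mu_1+\cL O(O^\top\zeta_t)+\Lambda_1(O_1^\top\zeta_t)+B_1\xi_t,
\end{equation}
where
\[
\Lambda_1=\cL O_1,\qquad B_1=\Sigma^{1/2}(I_p-P_1),\qquad\mu_1=B_1\Sigma^{-1/2}\mu.
\]
The vector $O^\top\zeta_t$ is an invertible linear transform of the score $\Psi^\top Y_t$. Put
\[
\nu_i^2=\|\Lambda_1^\top e_i\|^2+\|B_1^\top e_i\|^2=\|(I-OO^\top)\cL^\top e_i\|^2,
\]
\[
\cJ=\cI^c\cup\{i:\|\Lambda_1^\top e_i\|^2+\|P_1\Sigma^{1/2}e_i\|^2>p^{-1/4}\}.
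\]

\begin{lemma}[What the pilot leaves]\label{lem:left}
With high probability $\dim\cW=k$ and $|\cJ|\le p^{3/4}$. Moreover
\begin{equation}\label{eq:left}
\|\Lambda_1\|^2\lesssim\sqrt{p/k}=o(\sqrt p),\qquad\sqrt n\,\|P_1\Sigma^{-1/2}\mu\|=\op(1).
\end{equation}
We have $\nu_i^2\ge c$ for $i\in\cI$, and $|\nu_i^2-\Sigma_{ii}|\le p^{-1/4}$ for $i\notin\cJ$. Under \eqref{eq:deloc}, $\cI$ contains every index with high probability, and $\nu_i\le D_{ii}^{1/2}+\op(1)$ uniformly in $i$.
\end{lemma}

\begin{proof}
Let $H_0$ be the centring matrix of the first block. The centred data of that block are $Y_0=\Lambda F_0^\top+E_0H_0$, where the rows of $F_0$ are the centred $h_t$. The columns of $Y_0$ span $\cW$. By Lemma~\ref{lem:std}(b), with high probability
\[
Y_0^\top Y_0\succeq H_0E_0^\top QE_0H_0\succeq cpH_0.
\]
Hence $\dim\cW=k$, and
\begin{equation}\label{eq:psi}
\|\Psi^\top v\|^2\le C\|E_0^\top v\|^2/p\qquad\text{whenever }Pv=0.
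\end{equation}
Now $\|P_1\Sigma^{-1/2}\mu\|=\sup_{0\ne y\in\cW}|y^\top\mu|/\|\Sigma^{1/2}y\|\le C\|\Psi^\top\mu\|$. By \eqref{eq:psi}, $n\|\Psi^\top\mu\|^2\lesssim nk\|\mu\|^2/p\to0$. This proves the second part of \eqref{eq:left}.

For the first part, put $\tau=\sqrt{p/k}$ and $E_*=E_0F_0(F_0^\top F_0)^{-1}$. Assumption~\ref{as:f} gives $F_0^\top F_0/k\to I_r$ in probability. Second moments given $F_0$, with $\|\Lambda\|^2\le Cp$, then give $\|E_*\|+\|\Lambda^\top E_*\|\lesssim\tau$. For a unit vector $v$, take
\[
b=(\Lambda^\top\Lambda+\tau I_r)^{-1}\Lambda^\top v,\qquad
y=Y_0F_0(F_0^\top F_0)^{-1}b=\Lambda b+E_*b\in\cW.
\]
The singular value decomposition of $\Lambda$ shows that $\|b\|\le\tau^{-1/2}$ and $\|v-\Lambda b\|\le1$. Also $\Lambda^\top(v-\Lambda b)=\tau b$. Since $O_1^\top\cL^\top y=0$,
\[
\|\Lambda_1^\top v\|\le\|\cL^\top(v-y)\|\le\tau\|b\|+\|\Lambda^\top E_*\|\|b\|+C(1+\|E_*\|\|b\|)\lesssim\sqrt\tau
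\]
uniformly in $v$. This proves \eqref{eq:left}.

It follows that $\|\Lambda_1\|_F^2+\|P_1\Sigma^{1/2}\|_F^2=\op(\sqrt p)$, so $|\cJ|\le2k+\op(p^{3/4})$. The bound on $\nu_i^2-\Sigma_{ii}$ follows from $\|B_1^\top e_i\|^2=\Sigma_{ii}-\|P_1\Sigma^{1/2}e_i\|^2$. The lower bound on $\cI$ follows from
\[
\|B_1^\top e_i\|^2=\min_{y\in\cW}\|\Sigma^{1/2}(e_i-y)\|^2\ge c(1-\|\Psi^\top e_i\|^2).
\]
Finally, assume \eqref{eq:deloc} and write $e_i=Qe_i+Pe_i$. By \eqref{eq:psi}, $\max_i\|\Psi^\top e_i\|^2\lesssim k\log p/p\to0$. Also
\[
\nu_i\le\|\cL^\top Qe_i\|+(\|\Lambda_1\|+\|B_1\|)\|Pe_i\|=D_{ii}^{1/2}+\op(p^{-1/4}).\qedhere
\]
\end{proof}

\subsection{Feasible-oracle replacement}

\begin{lemma}[Projection statistics]\label{lem:rep1}
Let $X=D^{-1/2}Qx$. Under the hypotheses of Theorem~\ref{thm:proj}, $\|\wh D-D\|\lesssim\eta$, and
\begin{gather}
\|\wh X\|_\infty^2-\|X\|_\infty^2=\op(1),\label{eq:r1}\\
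\|\wh X\|^2-\|X\|^2\lesssim p^{1/3}+p/n,\label{eq:r2}\\
\wh s=\{2\tr(R^2)\}^{1/2}\{1+\op(1)\}+\Op(1+p/n).\label{eq:r3}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Variances.} By \eqref{eq:deloc}, $cI\preceq D\preceq CI$. Use Lemma~\ref{lem:stud} with $B=D^{-1/2}Q\Sigma^{1/2}$. The $i$th row of $U=QEH$ then has squared norm $nD_{ii}s_i$. Write $\wh U=U+L$ with $L=(P-\wh P)YH$. This matrix has rank at most $2r$. By \eqref{eq:pert}, $\|L\|\lesssim\sqrt p$ and $\max_i\|e_i^\top L\|\lesssim\eta\sqrt n$. Hence $\|\wh D-D\|\lesssim\eta$.

The numbers $n(\wh D_{ii}-D_{ii}s_i)$ form the diagonal of $(2U+L)L^\top$. The absolute values of the diagonal entries of a matrix sum to at most its nuclear norm. So, for every diagonal matrix $\Upsilon$,
\[
n\sum_i\Upsilon_{ii}^2|\wh D_{ii}-D_{ii}s_i|\le2r\|\Upsilon L\|(2\|\Upsilon U\|+\|\Upsilon L\|).
\]
For $\Upsilon=I$ the right side is $\Op(n+p)$. For $\Upsilon=\diag(X_1,\dots,X_p)$, H\"older's inequality and Lemma~\ref{lem:std}(c) give
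\[
\|\Upsilon U\|^2\le\|X\|_6^2\sup_{\|v\|\le1}\|Uv\|_3^2\lesssim p+np^{1/3}.
\]
Also $\|\Upsilon P\|^2\le C\|X\|^2/p\lesssim1$, and $L=PL-UW\wh A^\top YH$ with $\|W\wh A^\top YH\|\lesssim1$. Hence $\|\Upsilon L\|^2\lesssim p+np^{1/3}$. We conclude that
\begin{equation}\label{eq:dsum}
\sum_i|\wh D_{ii}-D_{ii}s_i|\lesssim1+\frac pn,\qquad
\sum_iX_i^2|\wh D_{ii}-D_{ii}s_i|\lesssim p^{1/3}+\frac pn.
\end{equation}
Put $\gamma_i=\wh D_{ii}^{-1}-D_{ii}^{-1}$. Lemma~\ref{lem:stud} and \eqref{eq:dsum} give
\begin{equation}\label{eq:gam}
\|\gamma\|^2\lesssim1+\frac pn,\qquad
\sum_iX_i^2\gamma_i^2+\Big|\sum_iX_i^2D_{ii}\gamma_i\Big|\lesssim p^{1/3}+\frac pn.
\end{equation}

\emph{Means.} We have $\wh QYu=Qx+b$, where
\[
b=AA^\top x-\wh A\wh A^\top x+\wh QAF^\top u.
\]
Lemma~\ref{lem:ly} and \eqref{eq:deloc} give $\|b\|^2\lesssim1+p/n$ and $\|b\|_\infty\lesssim p^{-1/2}+\eta$. As $\|X\|_\infty\lesssim\sqrt{\log p}$, we obtain
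\[
\|\wh X-X\|_\infty\lesssim p^{-1/2}+\eta\sqrt{\log p}=o(1/\sqrt{\log p}).
\]
This proves \eqref{eq:r1}. Next,
\[
\|\wh X\|^2-\|X\|^2=\sum_iX_i^2D_{ii}\gamma_i+2x^\top QD^{-1}b+2\sum_iD_{ii}^{1/2}X_i\gamma_ib_i+b^\top\wh D^{-1}b.
\]
By \eqref{eq:iso}, the second term is $\Op(1+\omega\sqrt\theta)=\Op(\sqrt{1+p/n})$. The other three are $\Op(p^{1/3}+p/n)$ by \eqref{eq:gam} and Cauchy--Schwarz. This proves \eqref{eq:r2}.

\emph{Denominator.} The matrix $\wh U^\top\wh D^{-1}\wh U/n$ has trace $p$ and squared Frobenius norm $\tr(\wh R^2)$, and it annihilates $u$. Therefore
\[
\wh s=\sqrt2\,\dd_H(\wh U^\top\wh D^{-1}\wh U)/n.
\]
Since $L$ has bounded rank, $\|\wh U^\top\wh D^{-1}\wh U-U^\top\wh D^{-1}U\|_F\lesssim n+p$. Schur's bound for the Hadamard product of positive semidefinite matrices gives
\[
\|U^\top\diag(\gamma)U\|_F^2=\gamma^\top(UU^\top\circ UU^\top)\gamma
\le\|U\|^2\max_i\|e_i^\top U\|^2\|\gamma\|^2\lesssim(n+p)^2.
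\]
Thus $\wh s=\sqrt2\,\dd_H(U^\top D^{-1}U)/n+\Op(1+p/n)$. Lemma~\ref{lem:gram} with $K=B^\top B$ and $M=H$ now gives \eqref{eq:r3}.
\end{proof}

For the pilot statistics, fix a block $j\in\{2,3\}$ and write $N=n_j$. The symbols $\Xi,u,w,\Pi,M$ now refer to that block. Let $S$ and $F_1$ have rows $\zeta_t^\top O$ and $\zeta_t^\top O_1$, and put $Z=\Lambda_1F_1^\top+B_1\Xi$. By \eqref{eq:dec},
\begin{equation}\label{eq:exact}
Y^{(j)}w=\sqrt N(u^\top w)\mu_1+Zw,\qquad Y^{(j)}M=ZM.
\end{equation}

\begin{lemma}[Pilot statistics]\label{lem:rep2}
For $j=2,3$ we have $u^\top w=1+\Op(k/N)$ and $\|F_1^\top u\|\lesssim1$. Moreover
\begin{equation}\label{eq:rows}
\max_{i\in\cI}\frac{|e_i^\top Z(w-u)|}{\nu_i}\lesssim k\sqrt{\frac{\log p}N},\qquad
\max_{i\in\cI}\Big|\frac{\wh\Sigma^{(j)}_{ii}}{\nu_i^2}-1\Big|\lesssim\sqrt{\frac{k+\log p}N}+\frac{k\log p}N.
\end{equation}
With $X=D_\varepsilon^{-1/2}\Sigma^{1/2}\Xi u$ computed from block 3,
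\begin{equation}\label{eq:sum}
\wt T_S=\frac{\|X\|^2-p+n\mu^\top\Omega\mu}{\{2\tr(R_\varepsilon^2)\}^{1/2}}+\op(1).
\end{equation}
\end{lemma}

\begin{proof}
Let $\cG$ be generated by the whole factor path and by the errors before the block. Then $\Xi$ is independent of $\cG$. Each column of $(\mathbf 1_N,S,F_1)$ has the form
\begin{equation}\label{eq:col}
q=\alpha+\Xi^\top v,\qquad \|v\|\le1,\quad P_1v=v,
\end{equation}
with $\alpha$ and $v$ measurable with respect to $\cG$. By Assumption~\ref{as:f} and \eqref{eq:left}, $\|\alpha\|^2\lesssim N$ uniformly over the columns.

\emph{Step 1: the design.} Let $V$ be an orthonormal basis of $\Sigma^{1/2}\cW$. The rows of $(S,F_1)$ arise from $(h_t^\top,\xi_t^\top V)$ by a common rotation and a common shift of norm $\op(n^{-1/2})$. Assumption~\ref{as:f}, Lemma~\ref{lem:std}(b) and conditional second moments give
\[
\|N^{-1}(S,F_1)^\top(S,F_1)-I\|\lesssim\sqrt{k/N},\qquad\|S^\top u\|\lesssim\sqrt k,\qquad\|F_1^\top u\|\lesssim1.
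\]
With $\beta=(S^\top S)^{-1}S^\top u$, it follows that
\begin{equation}\label{eq:w}
w=\frac{u-S\beta}{u^\top w},\qquad\|\beta\|\lesssim\frac{\sqrt k}N,\qquad1-(u^\top w)^2=\|S\beta\|^2\lesssim\frac kN.
\end{equation}
In particular $\|F_1^\top w\|\lesssim1+k/\sqrt N$.

\emph{Step 2: single coordinates.} Let $a$ be $\cG$-measurable with $P_1a=0$, and let $q$ be as in \eqref{eq:col}. Then $a^\top v=0$. By sub-Gaussian tails and Lemma~\ref{lem:std}(a), with conditional probability at least $1-4e^{-z}$,
\begin{equation}\label{eq:aq}
|a^\top\Xi q|\le C\|a\|\{(\|\alpha\|+\sqrt N)\sqrt z+z\}.
\end{equation}
Take $a=B_1^\top e_i$ and $z=C\log p$. A union bound, Step 1 and Lemma~\ref{lem:std}(a) give, uniformly in $i\in\cI$,
\[
\frac{|e_i^\top Zu|}{\nu_i}\lesssim\sqrt{\log p},\qquad
\frac{\|e_i^\top ZS\|}{\nu_i}\lesssim\sqrt{Nk\log p},\qquad
\frac{\|e_i^\top Z\|^2}{N\nu_i^2}-1\lesssim\sqrt{\frac{k+\log p}N}.
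\]
Together with \eqref{eq:w} and the identity
\[
d_j\wh\Sigma^{(j)}_{ii}=\|e_i^\top Z\|^2-\|e_i^\top Z\Pi\|^2-(e_i^\top Zw)^2,
\]
these bounds prove \eqref{eq:rows}.

\emph{Step 3: the weights.} From now on $j=3$. Thus $\Omega$ is $\cG$-measurable, $N/n\to1$ and $k^2=o(N)$. By \eqref{eq:rows} for block 2 and Lemma~\ref{lem:left}, $\|\Omega\|\le C$ with high probability, and $\Omega_{ii}-1/\Sigma_{ii}=\op(1)$ uniformly outside $\cJ$. Hence $\|\Omega-D_\varepsilon^{-1}\|_F=\op(\sqrt p)$. Put
\[
K=B_1^\top\Omega B_1,\qquad K_0=\Sigma^{1/2}D_\varepsilon^{-1}\Sigma^{1/2},\qquad\cE=\Xi^\top K\Xi-\tr(K)I_N.
\]
As $P_1$ has rank $k$, we get $\|K-K_0\|_F=\op(\sqrt p)$. Also $\|K_0\|_F^2=\tr(R_\varepsilon^2)\asymp p$. Applying \eqref{eq:hw} to $K-K_0$ gives
\[
u^\top\cE u=\|X\|^2-p+\op(\sqrt p).
\]

\emph{Step 4: replacing $w$ by $u$.} Let $q,q'$ be columns as in \eqref{eq:col}. Since $Kv=0$, we have $\Ee(q_tK\xi_t\mid\cG)=0$, and likewise for $q'$. The terms $q_sq_t'\xi_s^\top K\xi_t$ with $s\ne t$ are therefore conditionally centred, and uncorrelated across distinct unordered pairs. By Cauchy--Schwarz, each has conditional second moment at most $Cp(1+\alpha_s^2)(1+\alpha_t'^2)$. The diagonal term $q_tq_t'\cE_{tt}$ has conditional $L^2$ norm at most $C\sqrt p(1+|\alpha_t|)(1+|\alpha_t'|)$. Summing,
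\[
\Ee\{(q^\top\cE q')^2\mid\cG\}\lesssim N^2p
\]
uniformly over pairs of columns. Hence $\|u^\top\cE S\|\lesssim\sqrt{kNp}$ and $\|S^\top\cE S\|\lesssim kN\sqrt p$. By \eqref{eq:w},
\[
w^\top\cE w-u^\top\cE u\lesssim\sqrt p\,(k/\sqrt N+k^2/N)=o(\sqrt p).
\]

By \eqref{eq:exact}, $\wh a=y+B_1\Xi w$, where $y=\sqrt N(u^\top w)\mu_1+\Lambda_1F_1^\top w$. Step 1 and \eqref{eq:left} give $\|y-\sqrt n\mu\|=\op(p^{1/4})$. The vector $y$ lies in a $\cG$-measurable space of dimension at most $r+1$. For each member $e$ of a $\cG$-measurable orthonormal basis of that space, apply \eqref{eq:aq} with $a=B_1^\top\Omega e$ and integrate the tail bound. With \eqref{eq:w}, this gives $e^\top\Omega B_1\Xi w\lesssim1+k/\sqrt N$. Hence $y^\top\Omega B_1\Xi w\lesssim p^{1/4}$, and
\begin{equation}\label{eq:num}
\wh a^\top\Omega\wh a=\tr K+\|X\|^2-p+n\mu^\top\Omega\mu+\op(\sqrt p).
\end{equation}

\emph{Step 5: centring and scale.} We have $Z^\top\Omega Z=\tr(K)I_N+\cE+\cE_1$, where $\cE_1$ collects the terms containing $\Lambda_1$. This matrix has rank at most $2r$, and
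\[
\|\cE_1\|\le\|\Omega\|\|F_1\|^2\|\Lambda_1\|^2+2\|F_1\|\|\Lambda_1^\top\Omega B_1\Xi\|_F
\lesssim N(\|\Lambda_1\|^2+\|\Lambda_1\|)=\op(N\sqrt p).
\]
By \eqref{eq:exact}, $\tr(\Omega\wh\Sigma)=\tr(Z^\top\Omega ZM)/d_3$, and the denominator of $\wt T_S$ is $\sqrt2\,\dd_M(Z^\top\Omega Z)/d_3$. Apply Lemma~\ref{lem:gram} given $\cG$. The first quantity is then $\tr K+\op(\sqrt p)$, and the second is $\{2\tr(R_\varepsilon^2)\}^{1/2}\{1+\op(1)\}$. With \eqref{eq:num}, this proves \eqref{eq:sum}.
\end{proof}

\subsection{Oracle limits}

We use three known results.

The first is the Koml\'os--Major--Tusn\'ady quantile inequality (Mason and Zhou, 2012). Let $V$ be the standardized sum of $n$ i.i.d.\ standardized variables with $\psi_2$-norm at most $K$. For $n\ge n_0$, it can be coupled with a standard normal $g$ so that $|V-g|\le C(1+V^2)/\sqrt n$ whenever $|V|\le c\sqrt n$. The constants come from Cram\'er's moderate deviation bound and depend only on $K$ (Saulis and Statulevi\v cius, 1991, Chapter 3).

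The second is Lemma 6 of Cai, Liu and Xia (2014). Let $G$ be a centred Gaussian vector with unit variances. Suppose that its off-diagonal correlations are bounded away from $\pm1$, and that the rows of its correlation matrix have bounded Euclidean norms. Then $\|G\|_\infty^2-b_p$ has limit law $F_G$.

The third is the Gaussian covariance identity (Houdr\'e, P\'erez-Abreu and Surgailis, 1998). Let $g,g'$ be independent standard normal vectors and $g_s=sg+\sqrt{1-s^2}\,g'$. For bounded locally Lipschitz $\phi_1,\phi_2$ with square-integrable gradients,
\[
\operatorname{Cov}\{\phi_1(g),\phi_2(g)\}=\int_0^1\Ee\,\nabla\phi_1(g)^\top\nabla\phi_2(g_s)\,ds.
\]

\begin{lemma}[Oracle max and sum]\label{lem:oracle}
Let $\log^3p=o(n)$. Let $B$ be $D_\varepsilon^{-1/2}\Sigma^{1/2}$ or, under \eqref{eq:deloc}, $D^{-1/2}Q\Sigma^{1/2}$. With $X=B\Xi u$,
\[
\Pp\Big(\|X\|_\infty^2-b_p\le x,\ \frac{\|X\|^2-p}{\sqrt2\|BB^\top\|_F}\le y\Big)\to F_G(x)\Phi(y).
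\]
Moreover, $\Pp(\max_j|v_j^\top\Xi u|>\sqrt{1.6\log p})\to0$ uniformly over deterministic families of at most $p^{3/4}$ vectors $v_j$ of norm at most one.
\end{lemma}

\begin{proof}
Couple each coordinate of $V=\Xi u$ with a standard normal $g_i$, independently across coordinates. Considering $|V_i|\le c\sqrt n$ and $|V_i|>c\sqrt n$ separately, we always have
\[
|V_i-g_i|\le C(1+V_i^2+g_i^2)/\sqrt n.
\]
The differences $V_i-g_i$ are thus independent and centred, with $\psi_1$-norm $O(n^{-1/2})$. By Bernstein's inequality, for any $p$ vectors $v_j$ of bounded norm,
\[
\max_j|v_j^\top(V-g)|\lesssim\log p/\sqrt n=o(1/\sqrt{\log p}).
\]
A Gaussian union bound now gives the last assertion. It also follows that $\|BV\|_\infty^2-\|Bg\|_\infty^2=\op(1)$.

The variables $V_iV_l-g_ig_l$ are centred, have variance $O(1/n)$, and are uncorrelated across distinct unordered pairs $\{i,l\}$. Hence $\|BV\|^2-\|Bg\|^2\lesssim\sqrt{p/n}$. We may therefore replace $V$ by $g$.

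We have $\|B\|\le C$ and $\|BB^\top\|_F^2\asymp p$. Lyapunov's theorem, applied after diagonalizing $B^\top B$, gives the normal limit. Every $2\times2$ principal submatrix of $BB^\top$ has smallest eigenvalue at least $c$. For the second choice of $B$, this uses $\|Qv\|^2\ge(1-C/p)\|v\|^2$ for vectors $v$ with at most two nonzero entries. The correlations are thus bounded away from $\pm1$, and the Gumbel limit follows.

For independence, let $\phi_1(g)$ and $\phi_2(g)$ be fixed bounded smooth Lipschitz functions of the max and the sum statistic. Almost everywhere, $\nabla\phi_1(g)$ is a bounded multiple of $(Bg)_iB^\top e_i$, where $i$ is the maximizing index. Similarly, $\nabla\phi_2(g)$ is a bounded multiple of $p^{-1/2}B^\top Bg$. The covariance identity gives
\[
|\operatorname{Cov}(\phi_1,\phi_2)|\le\frac C{\sqrt p}\sup_s\Ee\big(\|Bg\|_\infty\|BB^\top Bg_s\|_\infty\big)\le\frac{C\log p}{\sqrt p}\to0.\qedhere
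\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:proj}}

Part (i) follows from \eqref{eq:r1} and Lemma~\ref{lem:oracle}.

If $p=o(n^2)$, then $p^{1/3}+p/n=o(\sqrt p)$ and $(n-1)p/(n-3)=p+o(\sqrt p)$. Lemmas~\ref{lem:rep1} and~\ref{lem:oracle} then give the joint limit in (ii). By continuous mapping, $T_C$ converges to the average of two independent standard Cauchy variables, which is standard Cauchy.

For (iii) it remains to prove necessity. Suppose that $T_S\Rightarrow N(0,1)$ and that $p\ge cn^2$ along a subsequence, to which we restrict. By the spectral condition, the covariance matrix of $(h_1,\dots,h_n)$ is at least $c_1I$ for some $c_1>0$. We may thus realize $h_t=h_t'+\sqrt{c_1}\,g_t$, where the $g_t$ are i.i.d.\ $N(0,I_r)$ and independent of $(h',\Xi)$. Put $\bar g=n^{-1/2}\sum_tg_t$. Then $Yu=y'+\sqrt{c_1}\Lambda\bar g$, and $\bar g$ is independent of $(y',YH)$.

The quantities $\wh Q,\wh D,\wh s$ are functions of $YH$. Let $N_0$ be the component of $\bar g$ along a leading right singular vector of $\wh D^{-1/2}\wh Q\Lambda$. Completing the square gives
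\[
T_S=V+\lambda(N_0+b)^2,\qquad\lambda=c_1\|\wh D^{-1/2}\wh Q\Lambda\|^2/\wh s,
\]
where $N_0$ is standard normal and independent of $(V,\lambda,b)$. Where the formula for $T_S$ is undefined we take $V=\lambda=b=0$. That event has vanishing probability, because the assumed limit has no atom at zero.

We bound $\lambda$ from below. Since $\wh A=YW$, we have $\|W\|\ge1/\|Y\|$. Since $p/n\to\infty$, Lemma~\ref{lem:std}(b) gives $E^\top QE\succeq cpI_n$ with high probability. Using also $\Gamma_f(0)\succeq c\theta I_r$,
\[
\|\wh Q\Lambda\|^2\ge c\theta\|\wh QA\|^2=c\theta\|Q\wh A\|^2=c\theta\|QEW\|^2\ge c'\theta p/\|Y\|^2.
\]
Now $\|Y\|^2\lesssim n\theta$ and $\|\wh D\|\lesssim1$, and \eqref{eq:r3} gives $\wh s\lesssim p/n$. Therefore $1/\lambda\lesssim1$. So there is $c_0>0$ such that, for large $n$, the event
\[
\mathcal B=\{\lambda\ge c_0,\ |N_0|\le2,\ T_S\ge-2\}
\]
has probability at least $1/2$.

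Let $N_0'$ be standard normal and independent of everything else. Then $T'=V+\lambda(N_0'+b)^2$ has the law of $T_S$. Fix $z>0$. Suppose that $\mathcal B$ occurs, $|N_0'|\ge2+z$, and $N_0'$ has the sign of $b$ (positive if $b=0$). Then $|N_0'+b|\ge|N_0+b|+z$, so $T'\ge c_0z^2-2$. Letting $n\to\infty$ gives
\[
1-\Phi(c_0z^2-2)\ge\tfrac12\{1-\Phi(2+z)\}\qquad\text{for all }z>0.
\]
This is false for large $z$, which proves (iii).\qed

\subsection{Proof of Theorem~\ref{thm:pilot}}

Work on block 3 with $\mu=0$, and let $X$ be as in Lemma~\ref{lem:rep2}. The first bound in \eqref{eq:rows} is $o(1/\sqrt{\log p})$ and the second is $o(1/\log p)$. By \eqref{eq:exact},
\[
\wt T_M=\max_{i\in\cI}(e_i^\top Zu/\nu_i)^2-b_p+\op(1).
\]
Uniformly over $i\notin\cJ$, we have $|\nu_i^2-\Sigma_{ii}|\le p^{-1/4}$ and
\[
e_i^\top Zu-\Sigma_{ii}^{1/2}X_i=e_i^\top\Lambda_1F_1^\top u-e_i^\top\Sigma^{1/2}P_1\Xi u\lesssim p^{-1/8}\sqrt{\log p}.
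\]
Hence $(e_i^\top Zu/\nu_i)^2-X_i^2=\op(1)$ uniformly over these indices.

The set $\cJ$ is determined by the first block and has at most $p^{3/4}$ elements with high probability. For $i\in\cJ\cap\cI$,
\[
|e_i^\top Zu|/\nu_i\le\|F_1^\top u\|+|e_i^\top B_1\Xi u|/\nu_i,\qquad\|B_1^\top e_i\|\le\nu_i.
\]
Apply the last assertion of Lemma~\ref{lem:oracle} conditionally on the first block. With high probability, $\max_{i\in\cJ\cap\cI}(e_i^\top Zu/\nu_i)^2$ and $\max_{i\in\cJ}X_i^2$ are both below $1.7\log p$. On the other hand, $\|X\|_\infty^2/\log p\to2$ in probability. So, with high probability, neither overall maximum is attained in $\cJ$, and
\[
\wt T_M=\|X\|_\infty^2-b_p+\op(1).
\]
This, \eqref{eq:sum} and Lemma~\ref{lem:oracle} give the joint limit. The Cauchy limit follows as in the proof of Theorem~\ref{thm:proj}.\qed

\subsection{Proof of Theorem~\ref{thm:power}}

By the last part of Lemma~\ref{lem:left} and \eqref{eq:rows} for block 2, $\Omega\succeq\{1-\op(1)\}D^{-1}$. The matrix $\Sigma-Q\Sigma Q$ has bounded norm and rank at most $2r$. Hence $\|D-D_\varepsilon\|_F$ and $\|R-R_\varepsilon\|_F$ are bounded, and $\tr(R^2)/\tr(R_\varepsilon^2)\to1$. Part (i) now follows from \eqref{eq:sum} and Lemma~\ref{lem:oracle}.

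For (ii), let $i$ maximize $\mu_i^2/D_{ii}$. With high probability $i\in\cI$. For this single index, $e_i^\top Zu\lesssim1$. By \eqref{eq:left}, \eqref{eq:exact} and \eqref{eq:rows},
\[
\wh a_i=\sqrt n\,\mu_i\{1+\op(1)\}+\Op(1),\qquad\wh\Sigma_{ii}\le D_{ii}\{1+\op(1)\}.
\]
Hence $\wt T_M\ge\{\epsilon-\op(1)\}\log p$, which tends to infinity. Since $\wt T_S\lesssim1$ by \eqref{eq:sum}, $\wt T_C$ also tends to $+\infty$ in probability.\qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aoshima, M., Yata, K. (2018). Two-sample tests for high-dimension, strongly spiked eigenvalue models. \emph{Statist. Sinica} 28, 43--62.

Bai, Z., Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. \emph{Statist. Sinica} 6, 311--329.

Cai, T.T., Liu, W., Xia, Y. (2014). Two-sample test of high dimensional means under dependence. \emph{J. R. Stat. Soc. B} 76, 349--372.

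Chen, S.X., Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. \emph{Ann. Statist.} 38, 808--835.

Fan, J., Liao, Y. (2022). Learning latent factors from diversified projections and its applications to over-estimated and weak factors. \emph{J. Amer. Statist. Assoc.} 117, 909--924.

Feng, L., Jiang, T., Li, X., Liu, B. (2024). Asymptotic independence of the sum and maximum of dependent random variables with applications to high-dimensional tests. \emph{Statist. Sinica} 34; arXiv:2205.01638.

Feng, L., Sun, F. (2015). A note on high dimensional two sample mean test. arXiv:1502.05455.

Feng, L., Zou, C., Wang, Z., Zhu, L. (2015). Two-sample Behrens--Fisher problem for high-dimensional data. \emph{Statist. Sinica} 25, 1297--1312.

Houdr\'e, C., P\'erez-Abreu, V., Surgailis, D. (1998). Interpolation, correlation identities, and inequalities for infinitely divisible variables. \emph{J. Fourier Anal. Appl.} 4, 651--668.

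Khorunzhy, A.M., Khoruzhenko, B.A., Pastur, L.A. (1996). Asymptotic properties of large random matrices with independent entries. \emph{J. Math. Phys.} 37, 5033--5060.

Lam, C., Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. \emph{Ann. Statist.} 40, 694--726.

Liu, A., Yan, G., Wang, Z. (2026). Adaptive tests of pricing restrictions with observed and latent factors. arXiv:2611.25549.

Liu, Y., Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} 115, 393--402.

Mason, D.M., Zhou, H.H. (2012). Quantile coupling inequalities and their applications. \emph{Probab. Surv.} 9, 439--479.

Pesaran, M.H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74, 967--1012.

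Rudelson, M., Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no.~82.

Saulis, L., Statulevi\v cius, V.A. (1991). \emph{Limit Theorems for Large Deviations}. Kluwer.

Srivastava, M.S., Du, M. (2008). A test for the mean vector with fewer observations than the dimension. \emph{J. Multivariate Anal.} 99, 386--402.

Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

Wang, J., Huang, X., Feng, L. (2026). Factor-adjusted location tests for high-dimensional time series. arXiv:2608.08483.

Wang, R., Shao, X. (2020). Hypothesis testing for high-dimensional time series via self-normalization. \emph{Ann. Statist.} 48, 2728--2758.

Wang, R., Xu, X. (2018). On two-sample mean tests under spiked covariances. \emph{J. Multivariate Anal.} 167, 225--249.

Zhang, D., Wu, W.B. (2017). Gaussian approximation for high dimensional time series. \emph{Ann. Statist.} 45, 1895--1919.

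\endgroup
\end{document}
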